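\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem*{known}{Theorem A}
\newcommand{\fB}{\mathfrak B}
\newcommand{\fF}{\mathfrak F}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\err}{err}

\title{One Network for Every Catalog Size: Worst-Case Profit Guarantees for Neural-Guided Pruning in Mixed Bundle Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In mixed bundle pricing, a seller prices combinations of $n$ products for $m$ self-selecting customer segments. Ding, Wu, Li and Wang (2025) use a graph neural network (GNN) to prune the $2^n$ candidate bundles. They prove that a GNN can reproduce the optimal product assignment on a finite dataset of unfoldable instances of one size. We obtain a worst-case guarantee across sizes. For fixed $m$, a single ReLU GNN, with one message-passing layer and one random number per node, serves every instance whose utilities and costs sum to at most $\Lambda$. The instance may be foldable and may have any number of products. With probability $1-\eps$, pruning loses at most an $\eps$ fraction of the revenue at the optimum, plus $1/\Lambda$. A further loss arises only when an unserved segment is nearly indifferent to buying and has an above-minimum shipping cost. The size of the network is polynomial in $1/\eps$ and $\log\Lambda$ and does not depend on $n$. Unconditional lower bounds explain the form of this result. Without random features the loss can be almost total, while exact recovery, or removal of the shipping term, requires size $\Omega(n/\log n)$.
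\end{abstract}

\section{Introduction}

A firm with many products can often earn more by pricing combinations of them than by pricing each one alone. Under mixed bundling, the firm posts a price for every combination it offers, and each customer takes the one that leaves the largest surplus. The formulation of \citet{hanson} models this exactly, but it has a price variable for each of the $2^n$ bundles.

\citet{ding} avoid this growth by learning. A graph neural network (GNN) predicts which products each segment will buy, and the formulation is solved over the predicted bundles only. Their main theorem supports the prediction step. For fixed $m$ and $n$, and any finite dataset of instances that are \emph{unfoldable} (message passing can tell all nodes apart), some GNN recovers an optimal assignment on that dataset.

That theorem is an interpolation result. The network is chosen after the dataset, and its size is not bounded. Nothing is promised for a new instance or a larger catalog, although these are the intended uses of the method. This leaves three questions:
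\begin{enumerate}
\item[(1)] \textit{\textbf{Uniformity:} Can one GNN lead to near-optimal profit on every instance, for all numbers of products at once?}
\item[(2)] \textit{\textbf{Size:} Must that network grow with the catalog?}
\item[(3)] \textit{\textbf{Limits:} Can it be deterministic, and can it recover the optimal assignment exactly?}
\end{enumerate}

For the first question, we give each node one random number and otherwise stay in the GNN class of \citet{ding}. Theorem~\ref{thm:main} provides one network with a profit guarantee on every instance whose utilities and costs sum to at most $\Lambda$. The probability in the guarantee is over the random numbers only. No dataset, input distribution or unfoldability condition is involved.

For the second question, the network has one message-passing layer and, for fixed $m$, a number of ReLU units polynomial in $1/\eps$ and $\log\Lambda$. If individual utilities and costs are bounded instead of their sum, size polylogarithmic in $\bar n$ suffices for all catalogs of up to $\bar n$ products.

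For the third question, Theorem~\ref{thm:lower} gives two negative answers. Deterministic networks can lose almost all of the profit, and exact recovery needs size $\Omega(n/\log n)$ even with one segment. The theorem also shows that the shipping term in our guarantee cannot be dropped.

In summary, we replace interpolation at one size by a worst-case guarantee at all sizes, bound the network that achieves it, and show why it takes this form. Corollary~\ref{cor:both} combines the earlier conclusion and a worst-case guarantee in one network.

\section{Literature Review}

We draw on work in bundle pricing, in the theory of neural optimization, and in approximation algorithms.

\textbf{Bundle pricing.} Much of the literature after \citet{hanson} studies simple pricing schemes, such as bundle-size pricing \citep{chu} and pure bundling with disposal for cost \citep{ma}. Our benchmark is the full mixed bundling optimum. Its subadditivity constraints are the deterministic form of the buy-many constraint, under which \citet{ctt} prove that revenue is continuous in the valuations. We repair approximate self-selection by a proportional discount, an idea usually attributed to Nisan \citep[see][]{balcan}. Here the discount is applied to margins, because costs are present.

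\textbf{Neural-network-based optimization.} The theorem of \citet{ding} follows \citet{chen}, who introduce foldability for mixed-integer programs and overcome it with random features at a fixed problem size. Random node features were studied earlier by \citet{sato} and \citet{abboud}. The strongest general result we know is that of \citet{gonon}. They approximate any measurable equivariant map in probability, again on graphs of a fixed size. Such results do not extend automatically across sizes: \citet{nerem} show that uniformly Lipschitz random-feature networks are not size-uniformly universal. Problem-specific guarantees include constant-factor GNNs for uniform facility location \citep{qian} and near-optimal ReLU networks for knapsack with depth $O(n)$ and width $O(n^4/\eps^2)$ \citep{hertrich}. We know of no earlier worst-case guarantee for GNN-guided bundle pruning.

\textbf{Rounding and sketching.} Summarizing vectors by geometric classes is familiar from scheduling and streaming; see \citet{cormode}. Our decoder is a trimmed dynamic program in the style of \citet{ibarra} and \citet{py}. Digit extraction and the counting of polynomial pieces are standard tools for neural networks \citep{bartlett,telgarsky}. What we add is a summary that each product can enter, and read its own assignment from, without knowing its rank among similar products. We then show that this summary preserves profit under self-selection.

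\section{Problem Definition}

An instance $X$ has $m$ segments and $n$ products. Segment $k$ has proportion $\alpha_k\ge0$, with $\sum_k\alpha_k=1$, shipping cost $s_k\ge0$, and utility $u_{kj}\ge0$ for product $j$. Product $j$ has unit cost $c_j\ge0$. For a bundle $S\subseteq[n]$, write $u_k(S)=\sum_{j\in S}u_{kj}$ and $c(S)=\sum_{j\in S}c_j$. Segment $k$ values $S$ at $R_k(S)=f(u_k(S))$, and $R_{\max}=\max_kR_k([n])$.

\begin{assumption}[Valuation function]
The function $f$ is increasing and concave, $f(0)=0$, and $f(x)\le C_fx^{1/C_f}$ on $[0,1]$ for some $C_f\ge1$.
\end{assumption}

The last condition is a mild addition to the model of \citet{ding}. It holds for all the functions they use, namely $\sqrt x$, $x^{1/3}$, $\log(1+x)$ and $x$.

The \emph{mass} of $X$ is $\sum_{k,j}u_{kj}+\sum_jc_j+\sum_ks_k$. We let $\cX_m(\Lambda)$ be the set of instances with $m$ segments, \emph{any} number of products, and mass at most $\Lambda$. We put $s_{\min}=\min_ks_k$ and $d_k=s_k-s_{\min}$.

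\subsection{Mixed Bundling Formulation}

Let $\fF=2^{[n]}$, and let $\fB\subseteq\fF$ be a family containing $\emptyset$. With its auxiliary variables eliminated, the formulation used by \citet{ding} chooses prices $p:\fB\to[0,R_{\max}]$ with $p(\emptyset)=0$ and an assignment $B=(B_1,\dots,B_m)\in\fB^m$:
\begin{align}
\Xi(\fB;X)=\max\quad&\sum_{k:\,B_k\ne\emptyset}\alpha_k\bigl(p(B_k)-c(B_k)-s_k\bigr)\notag\\
\text{s.t.}\quad&R_k(B_k)-p(B_k)\ge R_k(S)-p(S)&&\forall k\in[m],\ S\in\fB,\label{eq:ic}\\
&p(S)\le\sum_{S'\in\mathcal C}p(S')&&\forall S\in\fB,\ \mathcal C\subseteq\fB\text{ with }S\subseteq\textstyle\bigcup\mathcal C.\label{eq:cover}
\end{align}
The full problem is $\Xi(\fF;X)$. For a solution $W=(p,B)$, the objective equals $\Rev(W)-\Cost(W)$, where $\Rev(W)=\sum_k\alpha_kp(B_k)$. Segment $k$ is \emph{served} if $B_k\neq\emptyset$. For $T\subseteq[m]$ we write $B_T=\bigcup_{l\in T}B_l$. A family is \emph{compatible with $B$} if it contains $\emptyset,B_1,\dots,B_m$.

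\section{GNN-Based Strategies}

\subsection{Graph Representation}

The input is the bipartite segment--product graph of \citet{ding}. Product $j$ has features $(c_j,\frac1m\sum_ku_{kj})$, segment $k$ has features $(\alpha_k,s_k)$, and their edge has feature $u_{kj}$. In a \emph{tagged} GNN, every node also receives a \emph{tag}, drawn independently and uniformly from $[0,1)$.

\subsection{GNN Structure}

We use the edge-output class from Section~5 of \citet{ding}. Shared continuous maps embed the features as $\mathbf v^S_k$, $\mathbf v^P_j$ and $\mathbf e_{jk}$. Each layer, with its own continuous maps, updates the nodes and then the edges:
\begin{gather*}
\mathbf v^S_k\gets\Gamma_S\Bigl(\mathbf v^S_k,\sum_ju_{kj}\phi_P(\mathbf v^P_j)\Bigr),\qquad
\mathbf v^P_j\gets\Gamma_P\Bigl(\mathbf v^P_j,\sum_ku_{kj}\phi_S(\mathbf v^S_k)\Bigr),\\
\mathbf e_{jk}\gets\Gamma_E(\mathbf v^P_j,\mathbf v^S_k,\mathbf e_{jk}).
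\end{gather*}
The logit is $F_{kj}=R_E(\mathbf e_{jk},\mathcal U)$. Here $\mathcal U$ collects all final embeddings, and $R_E$ is continuous and invariant under relabeling in $\mathcal U$. The predicted probability is $\sigma(F_{kj})$, where $\sigma$ is the sigmoid.

To measure size, we use a subclass. In a \emph{ReLU GNN}, the readout sees $\mathcal U$ only through $\sum_k\mathbf v^S_k$ and $\sum_j\mathbf v^P_j$. Every map is a finite acyclic network of units, each computing an affine function optionally followed by $x\mapsto x^+=\max\{x,0\}$. The \emph{size} is the total number of units in these maps, output units included.

\subsection{Pruning-based Inference Policies}

The predicted assignment is $\widehat B_k=\{j:\sigma(F_{kj})\ge\frac12\}$. Fixed cutoff pruning (FCP) offers $\emptyset$, the sets $\widehat B_k$, and one singleton for each empty $\widehat B_k$. Progressive cutoff pruning (PCP) offers all prefixes of each $\widehat B_k$, in order of predicted probability. Both policies are due to \citet{ding}, and both families are compatible with $\widehat B$.

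\section{Theoretical Foundation}

\subsection{Unfoldability and Marginal Segments}

An instance is unfoldable if Weisfeiler--Lehman refinement eventually separates all segments and all products. This holds, for example, when the node features on each side are distinct. For such an instance, \citet{ding} select an optimal solution of the full problem in a permutation-equivariant way. They let $\Phi_Q(X)\in\{0,1\}^{m\times n}$ be the incidence matrix of its assignment.

\begin{known}[\citealp{ding}, Theorem 2]
Let $D$ be a finite set of unfoldable instances with $m$ segments and $n$ products, and let $\eps\in(0,\frac12)$. Some GNN without tags satisfies $|\sigma(F(X)_{kj})-\Phi_Q(X)_{kj}|<\eps$ for all $X\in D$, $k\in[m]$ and $j\in[n]$.
\end{known}

Beyond a finite dataset, a new difficulty appears. A tiny change in utilities can draw in a segment that is expensive to ship to, so the optimal profit is discontinuous. The next definition isolates this effect.

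\begin{definition}[Marginal segments]
In a solution $W=(p,B)$ of the full problem, an unserved segment $k$ is \emph{$\eps$-marginal} if $R_k(B_T)>(1-\eps)\sum_{l\in T}p(B_l)$ for some $T\subseteq[m]$. We set
\[
\Delta_\eps(W)=\sum_{k\ \eps\text{-marginal}}\alpha_k(s_k-s_{\min}).
\]
\end{definition}

This term is zero if shipping costs are equal or all segments are served. It is also zero for all small $\eps$, unless an unserved segment values some $B_T$ at exactly $\sum_{l\in T}p(B_l)>0$.

\subsection{Representation Result}

\begin{theorem}\label{thm:main}
Fix $m$ and $f$. For every $\eps\in(0,\frac12)$ and $\Lambda\ge2$, there is a tagged ReLU GNN with one message-passing layer and size at most
\[
C_{m,f}\,\bigl(\eps^{-1}\log\Lambda\bigr)^{O(m^22^m)}
\]
that has the following property. Let $X\in\cX_m(\Lambda)$ have any number of products, and let $W^\star$ be any optimal solution of $\Xi(\fF;X)$. With probability at least $1-\eps$ over the tags, every family $\fB$ compatible with $\widehat B$ satisfies
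\begin{equation}\label{eq:main}
\Xi(\fB;X)\ \ge\ \Xi(\fF;X)-\eps\Rev(W^\star)-(1+\eps)\Delta_\eps(W^\star)-\frac1\Lambda .
\end{equation}
In particular, \eqref{eq:main} holds for FCP and for PCP.
\end{theorem}

The main error term is relative to the revenue at the optimum, which can be far below $R_{\max}$. With zero costs, the right side of \eqref{eq:main} is $(1-\eps)\Xi(\fF;X)-1/\Lambda$. In the main experiments of \citet{ding}, all utilities and costs lie in $[0,1]$. The choice $\Lambda=(m+1)(\bar n+1)$ then covers every catalog of at most $\bar n$ products.

The proof has three parts. First, the profit obtainable from $m$ bundles is stable under small relative changes in $O(m2^m)$ of their statistics (Appendix~\ref{app:stable}). Second, products can be sorted into few buckets so that any given assignment is matched, in these statistics, by one that is constant on buckets (Appendix~\ref{app:buckets}). Third, a ReLU GNN can total each bucket, choose an assignment of buckets, and pass it back to the products (Appendix~\ref{app:network}).

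In the continuous class, the conclusion of Theorem~A can be kept alongside a worst-case guarantee. The proof below uses Theorem~A and gives no size bound.

\begin{corollary}\label{cor:both}
Let $D$ and $\eps$ be as in Theorem~A, and let $\Lambda\ge2$. There is a tagged GNN such that:
\begin{enumerate}
\item[(i)] the conclusion of Theorem~A holds on $D$ for every value of the tags;
\item[(ii)] for each $X\in\cX_m(\Lambda)$, with probability at least $1-2\eps$, the bound \eqref{eq:main} holds with $\sum_k\alpha_kd_k$ in place of $\Delta_\eps(W^\star)$.
\end{enumerate}
\end{corollary}

\subsection{Lower Bounds}

Theorem~\ref{thm:main} uses tags, guarantees profit instead of exact recovery, and contains $\Delta_\eps$. None of the three can be avoided.

\begin{theorem}\label{thm:lower}
Let $f(x)=\sqrt x$.
\begin{enumerate}
\item[(i)] For each integer $q\ge1$, there is an instance with one segment, $\Xi(\fF;X)=\sqrt q/2$ and $\Rev(W^\star)=\sqrt q$, on which FCP earns at most $1$ with any GNN without tags.
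\item[(ii)] Suppose that, on each unfoldable $X\in\cX_1(2)$ with $n$ products, a tagged ReLU GNN predicts the assignment $\Phi_Q(X)$ with probability at least $\frac12$. Then its size is $\Omega(n/\log n)$.
\item[(iii)] Suppose that, on each $X\in\cX_3(26)$ with $n$ products and $\Xi(\fF;X)\ge\sqrt2/3$, FCP with a tagged ReLU GNN earns positive profit with probability at least $\frac12$. Then the size of the network is $\Omega(n/\log n)$.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) allow any number of layers and arbitrary real weights, and they use no complexity assumption.

\section{Conclusion}

For a fixed number of segments, one GNN can guide bundle pruning on all instances of bounded mass, with a size that is independent of the number of products. Exact recovery of the optimal assignment admits no such network. Profit is therefore the target that can be met uniformly as the catalog grows.

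Like Theorem~A, our result concerns existence within the theoretical GNN class, which has a global readout. It does not show that training finds the network. The size bound is doubly exponential in $m$, and we leave open how far this can be reduced.

\newpage
\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Supplementary Proofs}

Multiplicative constants in $O(\cdot)$ may depend on $m$ and $f$. Constants in exponents written with $O(\cdot)$ are absolute.

\subsection{Preliminaries}

The \emph{summary} of an instance $X$ and an assignment $B$ is the nonnegative vector
\[
y(X,B)=\Bigl(\bigl(u_k(B_T)\bigr)_{k\in[m],\,T\subseteq[m]},\ \bigl(c(B_k),\alpha_k,d_k\bigr)_{k\in[m]},\ s_{\min}\Bigr).
\]
Its dimension, $m2^m+3m+1$, does not depend on $n$. For a parameter $\eta\in(0,1)$, we compare nonnegative vectors in the metric
\[
\dist(y,y')=\max_i\Bigl|\log\frac{y_i+\eta}{y'_i+\eta}\Bigr|.
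\]
Adding the same nonnegative vector to $y$ and $y'$ does not increase their distance. For $\gamma\le1$, we also have
\begin{equation}\label{eq:close}
|y_i-y'_i|\le\tfrac\gamma2(y_i+\eta)\ \text{ for all }i\quad\Longrightarrow\quad\dist(y,y')\le\gamma .
\end{equation}

To \emph{offer only $S$ at price $q\le R_{\max}$} means to charge $q$ for each nonempty subset of $S$ and $R_{\max}$ for every other nonempty bundle. These prices satisfy \eqref{eq:cover}, and each segment has $S$ or $\emptyset$ among its best choices. At $q=R_{\max}$, every segment may choose $\emptyset$. Hence $\Xi(\fB;X)\ge0$ for every family.

\subsection{Stability of Profit}\label{app:stable}

\begin{lemma}[Repricing]\label{lem:reprice}
Let $B$ be an assignment, $A\subseteq[m]$ and $\delta\in(0,1)$. For $l\in A$, let $q_l=c(B_l)+s_{\min}+\mu_l$ with $\mu_l\ge0$. Write $q(T)$ and $\mu(T)$ for sums over $T\subseteq A$. For $k\in A$, put
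\[
\rho_k=\max_{T\subseteq A}\{R_k(B_T)-q(T)\}-\bigl(R_k(B_k)-q_k\bigr)\ge0 .
\]
Let $Z\subseteq[m]\setminus A$ consist of segments with $R_k(B_T)\le(1-\delta)q(T)$ for all $T\subseteq A$. Then every family $\fB$ compatible with $B$ satisfies
\[
\Xi(\fB;X)\ge\sum_{k\in A}\alpha_k\Bigl((1-\delta)\mu_k-\frac{\rho_k}\delta\Bigr)-\sum_{k\notin Z}\alpha_kd_k .
\]
\end{lemma}

\begin{proof}
For $S\in\fB$, let $p(S)$ be the minimum of $R_{\max}$ and all numbers $q(T)-\delta\mu(T)$ with $T\subseteq A$ and $S\subseteq B_T$. Then $p(\emptyset)=0$. Constraint \eqref{eq:cover} is immediate if a member of the cover has price $R_{\max}$. Otherwise it follows by taking the union of the minimizing sets $T$, since $q_l-\delta\mu_l\ge0$.

Let segment $k$ choose a surplus-maximizing $S\in\fB$, taking $S=\emptyset$ if the maximum surplus is zero. If $S=\emptyset$, put $T=\emptyset$. Otherwise $p(S)<R_k(S)\le R_{\max}$, so $p(S)=q(T)-\delta\mu(T)$ for some nonempty $T$ with $S\subseteq B_T$. In both cases, the profit from a customer of segment $k$ is at least
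\[
(1-\delta)\mu(T)-d_k\ge-d_k .
\]
If $k\in Z$, then $R_k(B_T)\le(1-\delta)q(T)\le q(T)-\delta\mu(T)$. Hence $S=\emptyset$ and the profit is zero. If $k\in A$, then $B_k$ is available at price at most $q_k-\delta\mu_k$, so
\[
R_k(B_T)-q(T)+\delta\mu(T)\ge R_k(S)-p(S)\ge R_k(B_k)-q_k+\delta\mu_k .
\]
Thus $\mu(T)\ge\mu_k-\rho_k/\delta$. Summing with weights $\alpha_k$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:value}
Let $W^\star=(p,B)$ be optimal for $\Xi(\fF;X)$, and let $E=\sum_{k\text{ served}}\alpha_kd_k$. Then $E\le\Rev(W^\star)$ and $\sum_k\alpha_kR_k(B_k)\le m\Rev(W^\star)$.
\end{lemma}

\begin{proof}
Write $z=\Xi(\fF;X)\ge0$. Then $E\le\Cost(W^\star)\le\Rev(W^\star)$. We claim that every served $k$ satisfies
\[
\alpha_k\bigl(R_k(B_k)-c(B_k)-s_{\min}\bigr)\le z+E .
\]
We may assume that the left side is positive. Offer only $B_k$ at price $R_k(B_k)$, and let $k$ buy it. A segment $l$ unserved in $W^\star$ has $R_l(B_k)\le p(B_k)\le R_k(B_k)$, so it may stay unserved. Every other segment $l$ yields at least $-d_l$ per customer. The total profit is at most $z$, which proves the claim. Summing over served $k$ gives
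\[
\sum_k\alpha_kR_k(B_k)\le\bigl(\Cost(W^\star)-E\bigr)+m(z+E)\le m\bigl(\Cost(W^\star)+z\bigr)=m\Rev(W^\star).\qedhere
\]
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
Let $\eps\in(0,\frac12)$, $\Lambda\ge2$, $\delta=\eps/(4m)$ and $\gamma_0=\delta^2/7$. Let $W^\star=(p,B)$ be optimal for $\Xi(\fF;X)$, where $X\in\cX_m(\Lambda)$. Let $B'$ be an assignment in an instance $X'$ with $m$ segments and any number of products. If $\dist(y(X,B),y(X',B'))\le\gamma_0$, then every family $\fB$ compatible with $B'$ satisfies
\[
\Xi(\fB;X')\ge\Xi(\fF;X)-\eps\Rev(W^\star)-(1+\eps)\Delta_\eps(W^\star)-\err(\eta),
\]
where $\err(\eta)=2m\eta f(\Lambda)+5m\eta\Lambda+4(f(\eta)+\eta)/\delta$.
\end{lemma}

\begin{proof}
Primes denote data of $X'$. Put $\nu=e^{\gamma_0}\le2$ and $\zeta=f(\eta)+\eta$. Corresponding entries of the summaries satisfy $y'\le\nu y+\eta$ and $y\le\nu y'+\eta$. Concavity and $f(0)=0$ give $f(\nu x+\eta)\le\nu f(x)+f(\eta)$, so
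\begin{equation}\label{eq:R}
R_k(B_T)/\nu-\zeta\le R'_k(B'_T)\le\nu R_k(B_T)+\zeta .
\end{equation}
Let $\mu_k=p(B_k)-c(B_k)-s_{\min}$, and let $A$ be the set of served segments with $\mu_k\ge0$. Let $Z$ be the set of unserved segments that are not $\eps$-marginal. We apply Lemma~\ref{lem:reprice} to $(X',B')$ with $q_l=\nu p(B_l)+2\zeta$.

The new margins satisfy $q_l-c'(B'_l)-s'_{\min}\ge\nu\mu_l\ge\mu_l$ for $l\in A$. For $k\in Z$ and nonempty $T\subseteq A$,
\[
R'_k(B'_T)\le(1-\eps)\nu\sum_{l\in T}p(B_l)+\zeta\le(1-\delta)q(T),
\]
so $Z$ meets the hypothesis of Lemma~\ref{lem:reprice}. For $k\in A$ and $T\subseteq A$, \eqref{eq:R}, \eqref{eq:cover} and \eqref{eq:ic} give
\[
R'_k(B'_T)-q(T)\le\nu\bigl(R_k(B_T)-p(B_T)\bigr)+\zeta\le\nu\bigl(R_k(B_k)-p(B_k)\bigr)+\zeta .
\]
Together with the lower bound in \eqref{eq:R}, this yields
\[
\rho_k\le(\nu-1/\nu)R_k(B_k)+4\zeta\le3\gamma_0R_k(B_k)+4\zeta .
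\]

We now bound the three sums in Lemma~\ref{lem:reprice}. Take $z$ and $E$ as in Lemma~\ref{lem:value}, and abbreviate $\Rev=\Rev(W^\star)$. We have $z+E\le\sum_{k\in A}\alpha_k\mu_k\le\Rev$ and $\mu_k\le R_k(B_k)\le f(\Lambda)$. Also $(1-\gamma_0)\alpha_k-\eta\le\alpha'_k\le2\alpha_k+\eta$. With Lemma~\ref{lem:value}, these give
\begin{align*}
(1-\delta)\sum_{k\in A}\alpha'_k\mu_k&\ge z+E-2\delta\Rev-m\eta f(\Lambda),\\
\frac1\delta\sum_{k\in A}\alpha'_k\rho_k&\le\delta m\Rev+m\eta f(\Lambda)+4\zeta/\delta .
\end{align*}
Finally, $\alpha'_kd'_k\le(\nu\alpha_k+\eta)(\nu d_k+\eta)\le(1+\delta)\alpha_kd_k+5\eta\Lambda$, so
\[
\sum_{k\notin Z}\alpha'_kd'_k\le(1+\delta)\bigl(E+\Delta_\eps(W^\star)\bigr)+5m\eta\Lambda .
\]
The lemma follows because $E\le\Rev$ and $(m+3)\delta\le\eps$.
\end{proof}

\subsection{Random Buckets}\label{app:buckets}

We now fix the parameters for Theorem~\ref{thm:main}. Since $f(\Lambda)\le C_f\Lambda$, we can take $\eta=(\eps/\Lambda)^C$, with $C=C(m,f)$, so that $\err(\eta)\le1/\Lambda$. Put
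\[
\gamma=\gamma_0/5,\qquad K=2^m,\qquad\beta=\frac{\eps\gamma}{320\,mK^2},\qquad\theta_g=e^{-\beta g}.
\]
Choose an integer $G=O(\beta^{-1}\log(\Lambda/\eps))$ so large that $\theta:=\theta_G$ satisfies
\begin{equation}\label{eq:G}
\Lambda\theta(G+1)^{m+2}\le\beta\eta .
\end{equation}
The \emph{grid intervals} are $J_g=[\theta_g,\theta_{g-1})$ for $g\in[G]$ and $J_{G+1}=[0,\theta)$. The point $1$ is added to $J_1$.

Let $X\in\cX_m(\Lambda)$, and write $x_j=(x_{0j},\dots,x_{mj})=(c_j,u_{1j},\dots,u_{mj})$. Products with $x_j=0$ affect no summary, and we ignore them. For an integer $L$ chosen later, split the tag $t_j$ of product $j$ into
\[
\xi_j=2^{-L}\lfloor2^Lt_j\rfloor,\qquad r_j=2^Lt_j-\lfloor2^Lt_j\rfloor .
\]
These variables are all independent, and $r_j$ is uniform on $[0,1)$. Put $w_j=(1+\xi_j)\|x_j\|_1$, so that $\sum_jw_j\le2\Lambda$. Consider the $m+3$ numbers
\begin{equation}\label{eq:numbers}
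\frac{x_{0j}}{w_j},\ \dots,\ \frac{x_{mj}}{w_j},\quad\frac{w_j}{2\Lambda},\quad r_j .
\end{equation}
The \emph{class} of $j$ lists the grid intervals of the first $m+2$ numbers, and its \emph{bucket} lists all $m+3$. There are $H=(G+1)^{m+3}$ buckets. A \emph{rule} $\chi$ maps buckets to subsets of $[m]$. It defines the assignment $B^\chi_k=\{j:k\in\chi(\text{bucket of }j)\}$.

\begin{lemma}\label{lem:buckets}
Fix an assignment $B$. With probability at least $1-\eps/4$, some rule $\chi$ satisfies $\dist(y(X,B),y(X,B^\chi))\le\gamma$.
\end{lemma}

\begin{proof}
Condition on all $\xi_j$, which fixes the classes.

\emph{Rounding.} Let $a_j=2\Lambda\theta_g$ if $w_j/(2\Lambda)\in J_g$ with $g\le G$, and let $a_j=w_j$ otherwise. Within a class, the weights $a_j$ are either all equal or all below $2\Lambda\theta$. Let $\tilde x_{ij}$ be $a_j$ times the left endpoint of the interval containing $x_{ij}/w_j$. Within a class, $\tilde x_j$ is therefore $a_j$ times a fixed vector in $[0,1]^{m+1}$. For sums over any set $S$ of products,
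\begin{equation}\label{eq:round}
\tilde x_i(S)\le x_i(S)\le e^{2\beta}\tilde x_i(S)+2\Lambda\theta .
\end{equation}

\emph{The rule.} The \emph{pattern} of product $j$ is $\{k:j\in B_k\}$. Fix a nonempty class, and let $M_P$ be the total weight of its products with pattern $P$. Order the patterns so that $M_{P_1}\le\dots\le M_{P_K}$. Put $U_\ell=M_{P_1}+\dots+M_{P_\ell}$, and note that $U_\ell\le KM_{P_\ell}$.

List the products of the class by increasing $r_j$. For $0<\ell<K$, we have $U_\ell<U_K$, so there is a first product $j_\ell$ at which the cumulative weight exceeds $U_\ell$. Let $\tau_\ell$ be the left endpoint of the grid interval containing $r_{j_\ell}$, and set $\tau_0=0$ and $\tau_K=1$. Give pattern $P_\ell$ to the products with $r_j\in[\tau_{\ell-1},\tau_\ell)$. Doing this in every class defines a rule $\chi$.

\emph{Error in one class.} Let $\widehat U_\ell$ be the weight of the products with $r_j<\tau_\ell$. For $0<\ell<K$, the difference $U_\ell-\widehat U_\ell$ is a sum of two nonnegative terms.

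The first term is $U_\ell$ minus the weight of the predecessors of $j_\ell$. It is less than $a_{j_\ell}$, and it is zero when all weights are equal. So it is at most $2\Lambda\theta$.

The second term is the weight of the predecessors that lie in the grid interval of $r_{j_\ell}$. Condition on $j_\ell$, on $r_{j_\ell}$ and on the set of predecessors. Their values $r_j$ are then independent and uniform on $[0,r_{j_\ell})$, and their total weight is at most $U_\ell$. If $r_{j_\ell}\ge\theta$, each lies in that interval with probability at most $1-e^{-\beta}\le\beta$. If $r_{j_\ell}<\theta$, the term is at most the weight of all products with $r_j<\theta$, whose unconditional mean is at most $2\Lambda\theta$.

Hence $\E|U_\ell-\widehat U_\ell|\le\beta U_\ell+4\Lambda\theta$, and the difference is zero for $\ell\in\{0,K\}$. The new weight $\widehat M_P$ of each pattern therefore satisfies
\[
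\E|\widehat M_P-M_P|\le2K\beta M_P+8\Lambda\theta .
\]

\emph{Error in the summary.} Each entry that depends on the assignment has the form $x_i(S)$, where $S$ consists of the products whose pattern lies in a fixed collection. Let $x_i(\widehat S)$ be the same entry for $B^\chi$. Summing over classes and patterns and using \eqref{eq:G},
\[
\E|\tilde x_i(\widehat S)-\tilde x_i(S)|\le2K\beta\tilde x_i(S)+8K\beta\eta .
\]
By \eqref{eq:round},
\[
|x_i(\widehat S)-x_i(S)|\le e^{2\beta}|\tilde x_i(\widehat S)-\tilde x_i(S)|+(e^{2\beta}-1)\tilde x_i(S)+2\Lambda\theta .
\]
Since $e^{2\beta}\le1+4\beta\le2$, the left side has mean at most $20K\beta(x_i(S)+\eta)$. There are at most $2mK$ such entries. By Markov's inequality, the hypothesis of \eqref{eq:close} fails with probability at most $80mK^2\beta/\gamma=\eps/4$.
\end{proof}

\subsection{Construction of the Network}\label{app:network}

A constant number of ReLU units computes the minimum or maximum of two numbers exactly. The same is true of a Boolean gate on inputs in $\{0,1\}$.

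We also use a \emph{digitizer} with tolerance $\kappa\in(0,1)$. On input $v\in[0,2^L)$, it performs the following for $i=L-1,\dots,0$:
\[
b_i=\min\bigl\{1,\,(1+(v-2^i)/\kappa)^+\bigr\},\qquad v\gets v-2^ib_i .
\]
It has $O(L)$ units, and always $b_i\in[0,1]$. If the fractional part of the input is at most $1-\kappa$, it returns the binary digits of the integer part and leaves the fractional part in $v$. We then say that it \emph{succeeds}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: naming the segments.} Let $N_0$ be the least power of two with $N_0\ge4m^2/\eps$. Segment $k$ digitizes $N_0$ times its tag. This gives a uniform \emph{slot} in $\{0,\dots,N_0-1\}$ and an independent uniform fractional part $o_k$. The slots are distinct except with probability $\eps/8$. On this event, we number the segments by increasing slot. Renumbering does not affect the event in Lemma~\ref{lem:buckets}.

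Let $\mathbf i_k$ be the one-hot vector of the slot. The embedding of segment $k$ consists of $\mathbf i_k$, $o_k$, and the vectors $\alpha_k\mathbf i_k=\min\{\alpha_k,\mathbf i_k\}$ and $s_k\mathbf i_k=\min\{s_k,\Lambda\mathbf i_k\}$. The layer leaves this embedding unchanged. With $\phi_S$ returning $\mathbf i_k$, product $j$ receives $\sum_ku_{kj}\mathbf i_k$.

\emph{Step 2: placing the products.} The map $\Gamma_P$ contains one copy of the following computation for each set $I$ of $m$ slots. The copy reads utilities from the slots in $I$. We describe the copy for the occupied slots, whose input is $x_j$ and $t_j$.

It digitizes $2^Lt_j$ and forms $w_j=\|x_j\|_1+\sum_i2^{i-L}\min\{\|x_j\|_1,\Lambda b_i\}$. For each bucket $b$, it computes the minimum $\psi_b(j)$ of the $m+3$ pairs
\[
(x_{ij}-\theta_gw_j,\ \theta_{g-1}w_j-x_{ij})_{i=0}^m,\qquad(w_j-2\Lambda\theta_g,\ 2\Lambda\theta_{g-1}-w_j),\qquad(r_j-\theta_g,\ \theta_{g-1}-r_j).
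\]
In each pair, $g$ is the index that $b$ prescribes for the corresponding number in \eqref{eq:numbers}. The first member is omitted when $g=G+1$. The outputs are $\psi_b(j)^+$ and
\[
Y_{bi}(j)=\min\bigl\{x_{ij},\ 2\Lambda\,\psi_b(j)^+/\kappa\bigr\}\in[0,x_{ij}].
\]
At most one $\psi_b(j)$ is positive, even if the digitizer fails. Indeed, for any two buckets we can pick one expression from each so that their sum is nonpositive.

Call $j$ \emph{safe} if every number in \eqref{eq:numbers} is at distance at least $\kappa$ from $\theta_0,\dots,\theta_G$. Its digitizer then succeeds, because $\theta_0=1$. For its own bucket $b$, we have $\psi_b(j)\ge\kappa\min\{w_j,1\}\ge\kappa w_j/(2\Lambda)$, so $Y_{bi}(j)=x_{ij}$. This holds however small $x_j$ is, which is why no bound on $n$ is needed.

Assume $\kappa\le\theta/2$. Each of the first $m+2$ numbers in \eqref{eq:numbers} is a constant times $(1+\xi_j)^{\pm1}$. Wherever it is at least $\theta/2$, its derivative in $\xi_j$ is at least $\theta/4$ in absolute value. So it comes within $\kappa$ of a given $\theta_g$ only for $\xi_j$ in an interval of length at most $8\kappa/\theta$. For $r_j$, the corresponding probability is at most $2\kappa$. Hence
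\[
\Pr(j\text{ is unsafe})\le(m+3)(G+1)\bigl(8\kappa/\theta+2^{-L}\bigr).
\]
Choose $L=O(\log(\Lambda/\eps))$ and $\kappa$ so that this is at most $\eps\gamma\eta/(16\Lambda)$. By Markov's inequality, except with probability $\eps/4$,
\begin{equation}\label{eq:unsafe}
\sum_{j\text{ unsafe}}\|x_j\|_1\le\gamma\eta/4 .
\end{equation}

\emph{Step 3: reading the totals.} From the sums of the node embeddings, the readout obtains the set of occupied slots and $o=\sum_ko_k$. It also obtains the values $\alpha_k$ and $s_k$ by slot, and the totals $Y_{bi}=\sum_jY_{bi}(j)$ of every copy.

Let $h=\gamma\eta/(8mH)$. For each of these values and totals $Y\in[0,\Lambda]$, the readout digitizes $Y/h+o$ using $O(\log(\Lambda/\eps))$ digits. The estimate $\widehat Y=h\lfloor Y/h+o\rfloor$ is within $mh$ of $Y$. When Step~1 succeeds, $Y$ equals a function of the slots and the product tags. These are independent of $o$, whose fractional part is uniform. Each digitizer here or in Step~1 therefore adds at most $\kappa$ to the failure probability. Their number does not depend on $n$ or $\kappa$, so we can decrease $\kappa$ until the total is at most $\eps/4$.

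For a rule $\chi$, define an estimated summary $\hat y(\chi)$ from the copy for the occupied slots. It replaces $u_k(B_T)$ by $\sum_{b:\chi(b)\cap T\ne\emptyset}\widehat Y_{bk}$ and $c(B_l)$ by $\sum_{b:l\in\chi(b)}\widehat Y_{b0}$. Its remaining entries are computed from the estimates of $\alpha_k$ and $s_k$.

Suppose that an assignment $B$ agrees with $B^\chi$ on all safe products. By \eqref{eq:unsafe}, each entry of $\hat y(\chi)$ is within $\gamma\eta/4+2mhH=\gamma\eta/2$ of the entry of $y(X,B)$. By \eqref{eq:close},
\begin{equation}\label{eq:estimate}
\dist\bigl(y(X,B),\hat y(\chi)\bigr)\le\gamma .
\end{equation}

\emph{Step 4: choosing a rule.} A \emph{box of mesh $t$} is a maximal set of nonnegative vectors on which every $\lfloor t^{-1}\log(1+y_i/\eta)\rfloor$ is constant. Its diameter is at most $t$. Only boxes that meet $[0,2\Lambda]^{m2^m+3m+1}$ are needed.

The decoder starts with the rule that sends every bucket to $\emptyset$ and treats the buckets in turn. At each bucket, it extends every stored rule in all $K$ ways. It then keeps one rule for each box of mesh $\gamma/H$ that contains an estimated summary. An extension adds a nonnegative vector to $\hat y$. By induction over the $H$ buckets, every rule $\chi$ has a surviving rule $\chi'$ with
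\begin{equation}\label{eq:trim}
\dist\bigl(\hat y(\chi),\hat y(\chi')\bigr)\le\gamma .
\end{equation}

For a box $Q$ of mesh $\gamma$, define
\[
\val(Q)=\inf\Xi(\fB;X').
\]
The infimum runs over instances $X'$ with $m$ segments, assignments $B'$ with $y(X',B')$ within distance $\gamma$ of a point of $Q$, and families $\fB$ compatible with $B'$. An empty infimum is $+\infty$. The ranking of the boxes by $\val$ depends only on $m,f,\eps,\Lambda$, and we store it as a table. The decoder returns a survivor $\hat\chi$ whose box ranks highest.

Since $G=O(\eps^{-4}\log\Lambda)$, the number of boxes of either mesh is at most
\begin{equation}\label{eq:boxes}
O\bigl(H\gamma^{-1}\log(\Lambda/\eta)\bigr)^{m2^m+3m+1}\le C_{m,f}\bigl(\eps^{-1}\log\Lambda\bigr)^{O(m^22^m)} .
\end{equation}
The entries of $\hat y$ are integer multiples of $h$, so a box is identified by comparisons with stored integers. The decoder thus runs in time polynomial in \eqref{eq:boxes} and in the number of its input bits. A computation with fixed tables is simulated by a Boolean circuit of size polynomial in its running time \citep[Chapter~6]{arora}. We implement this circuit with ReLU units.

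\emph{Step 5: returning the rule to the products.} The circuit outputs bits $P^+_{aIb}$ and $P^-_{aIb}$ for each slot $a$, copy $I$ and bucket $b$. If $I$ is the occupied set and $a$ is the slot of segment $k$, they indicate $k\in\hat\chi(b)$ and $k\notin\hat\chi(b)$, respectively. All other bits are zero. The edge embedding copies its two endpoint embeddings, and the logit is
\[
F_{kj}=\sum_{a,I,b}\Bigl(\min\{\psi_{I,b}(j)^+,(\mathbf i_k)_a,P^+_{aIb}\}-\min\{\psi_{I,b}(j)^+,(\mathbf i_k)_a,P^-_{aIb}\}\Bigr),
\]
where $\psi_{I,b}$ is $\psi_b$ in copy $I$. For a safe product $j$ in bucket $b$, the logit is positive if $k\in\hat\chi(b)$ and negative otherwise. So $\widehat B$ agrees with $B^{\hat\chi}$ on all safe products.

Outside the decoder, the number of units is polynomial in $N_0^m$, $H$ and $\log(\Lambda/\eps)$. Together with \eqref{eq:boxes}, this gives the size bound.

\emph{Step 6: the profit.} Let $B^\star$ be the assignment of $W^\star$. With probability at least $1-\eps$, the good events of Steps~1--3 hold and Lemma~\ref{lem:buckets} provides a rule $\chi^\star$ for $B^\star$. Let $\chi'$ be the survivor given by \eqref{eq:trim} for $\chi^\star$. Let $Q'$ and $\widehat Q$ be the boxes of mesh $\gamma$ containing $\hat y(\chi')$ and $\hat y(\hat\chi)$.

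By \eqref{eq:estimate}, the pair $(X,\widehat B)$ is among those defining $\val(\widehat Q)$. Every family compatible with $\widehat B$ therefore satisfies
\[
\Xi(\fB;X)\ge\val(\widehat Q)\ge\val(Q').
\]
Now take any pair $(X',B')$ in the definition of $\val(Q')$, and let $y'\in Q'$ be within distance $\gamma$ of $y(X',B')$. Consecutive terms of the sequence
\[
y(X,B^\star),\quad y(X,B^{\chi^\star}),\quad\hat y(\chi^\star),\quad\hat y(\chi'),\quad y',\quad y(X',B')
\]
are within distance $\gamma$. The first and last are thus within $5\gamma=\gamma_0$. By Lemma~\ref{lem:stable} and $\err(\eta)\le1/\Lambda$, the number $\val(Q')$ is at least the right side of \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:both}]
Enlarge $D$ so that it is closed under relabeling. Let $F^0$ be the network of Theorem~\ref{thm:main} and $F^1$ that of Theorem~A. Write $\bar\Delta(X)=\sum_k\alpha_kd_k$, which is continuous in $X$ and at least $\Delta_\eps(W)$ for every $W$.

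Fix $X\in D$, and let $B$ be the assignment $\Phi_Q(X)$. Let $X'\to X$ among instances of the same size. By continuity, $F^1(X')$ eventually predicts $B$. Apply Lemma~\ref{lem:stable} with a mass bound for $X$, taking first its $\eps$ and then $\eta$ arbitrarily small. This gives
\[
\liminf_{X'\to X}\ \min_{\fB\text{ compatible with }B}\Xi(\fB;X')\ge\Xi(\fF;X)-\bar\Delta(X).
\]
Moreover, $\limsup\Xi(\fF;X')\le\Xi(\fF;X)$. Indeed, there are finitely many assignments, prices are bounded, and a limit of feasible solutions is feasible. Hence there is $r>0$ such that, for every $X'$ within Euclidean distance $r$ of $D$, all families compatible with the prediction of $F^1$ earn at least $\Xi(\fF;X')-\bar\Delta(X')-1/\Lambda$.

Run $F^0$ and $F^1$ in parallel, padding with identity layers and carrying all raw features and tags along. Let $\varrho$ be the distance from the input to $D$ divided by $r$, with $\varrho=1$ if the number of products differs. Let $\bar t$ be the largest segment tag. Both are continuous and invariant, so the readout can return
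\[
\vartheta F^1+(1-\vartheta)F^0,\qquad\vartheta=\min\Bigl\{1,\ \bigl(1+\tfrac{2m}\eps(\bar t/2-\varrho)\bigr)^+\Bigr\}.
\]
On $D$ we have $\vartheta=1$, which proves (i). In general, $\vartheta>0$ implies $\varrho<1$. The event $0<\vartheta<1$ confines $\bar t$ to an interval of length $\eps/m$. Since the density of $\bar t$ is at most $m$, this event has probability at most $\eps$. Adding the failure probability of $F^0$ proves (ii).
\end{proof}

\subsection{Proof of the Lower Bounds}

\begin{lemma}\label{lem:line}
Fix $m$, $n$, the tags, and a ReLU GNN of size $N$. Let the data of $X(\lambda)$ be affine in $\lambda$ on an interval. Then the predicted assignment takes at most $(3mn(N+1))^N$ values on this interval.
\end{lemma}

\begin{proof}
Each unit is evaluated once per segment, product or edge, so it has at most $mn$ copies. Order the units so that the copies of each depend only on copies of earlier units. We refine a partition of the interval into points and subintervals, treating one unit at a time.

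Suppose that, on each piece, all copies of all earlier units have pre-activations of constant sign. On such a piece, the pre-activations of the next unit are polynomials in $\lambda$. Their degree is at most $N+1$, because only the factor $u_{kj}$ in a message raises the degree and there are at most $N$ layers. Cut the piece at the roots of those polynomials that are not identically zero. This leaves at most $2mn(N+1)+1\le3mn(N+1)$ pieces. After all $N$ units, every logit has constant sign on each piece.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
With one segment and no shipping cost, assigning $S$ yields at most $R_1(S)-c(S)$. Offering only $S$ at price $R_1(S)$ attains this value.

(i) Take $4q$ products, each with utility $1$ and cost $1/(2\sqrt q)$, and let $s_1=0$. The optimum sells $q$ products, with revenue $\sqrt q$ and profit $\sqrt q/2$. A GNN without tags gives all products the same logit. So the only nonempty bundle offered by FCP is either the full set, which earns $0$, or a singleton, which earns at most $1$.

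(ii) Take $u_{1j}=2^{-j}$, $c_j=\lambda2^{-j}$ and $s_1=0$, with $\lambda\in(0,1)$. These instances are unfoldable and have mass at most $2$. For each of the $2^{n-1}$ sets $S$ containing product $1$, consider $\lambda=1/(2\sqrt{u_1(S)})$. The function $\sqrt x-\lambda x$ has its unique maximum at $x=u_1(S)$, and all subset sums are distinct. Hence $S$ is the unique optimal bundle.

By averaging, some fixed choice of tags succeeds on at least half of these instances. Lemma~\ref{lem:line} gives $(3n(N+1))^N\ge2^{n-2}$, so $N=\Omega(n/\log n)$.

(iii) Take $\alpha_k=\frac13$, $(s_1,s_2,s_3)=(0,7,7)$ and zero unit costs. For $\lambda\in(0,1)$, let
\[
(u_{1j},u_{2j},u_{3j})=2^{-j}(2,3,1)\quad(j<n),\qquad(u_{1n},u_{2n},u_{3n})=(2,\ 2-\lambda,\ 2+\lambda).
\]
The mass is at most $26$. For each nonempty $S\subseteq[n-1]$, consider $\lambda=\sum_{j\in S}2^{-j}$. All three segments value $S\cup\{n\}$ at $\sqrt{2+2\lambda}$. Offering only this bundle at that price, and serving only segment $1$, shows that $\Xi(\fF;X)\ge\sqrt2/3$.

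Revenue never exceeds $\sqrt5<7/3$. A solution with positive profit, over any family, therefore serves segment $1$ alone. Its bundle $B_1$ must then satisfy $u_2(B_1)\le u_1(B_1)$ and $u_3(B_1)\le u_1(B_1)$. The first inequality forces $n\in B_1$. The two inequalities then say that $\sum_{j\in B_1\setminus\{n\}}2^{-j}$ is both at most and at least $\lambda$. So $B_1=S\cup\{n\}$.

This bundle is not a singleton, so FCP earns positive profit only if it equals one of $\widehat B_1,\widehat B_2,\widehat B_3$. One predicted assignment thus succeeds on at most three of the $2^{n-1}-1$ instances. Averaging over the tags and applying Lemma~\ref{lem:line} gives $3(9n(N+1))^N\ge(2^{n-1}-1)/2$. Again $N=\Omega(n/\log n)$.
\end{proof}

\end{document}
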